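\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\setlist[description]{font=\normalfont\itshape}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tk}{\tilde\kappa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{Sufficient Entropy for Causal Inference \\ from Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Randomization inference is exact when treatment is assigned uniformly at random. We determine how much of that randomness can be given up, allowing hidden confounding and arbitrary dependence among the $n$ individuals. The sensitivity parameters are the entropy deficits $\Delta_e$ and $\Delta_d$ of the exposure vector and the outcome vector, given the confounder. We prove that the relative entropy between the law of the contingency table and its law in a randomized experiment is at most an absolute constant times $\Lambda=\kappa_e\kappa_d\Delta_e\Delta_d/n$, where $\kappa_e$ and $\kappa_d$ are explicit functions of the margins. For balanced margins, every test based on the table therefore stays valid when $\Delta_e\Delta_d=o(n)$, even if both deficits diverge. This condition cannot be weakened. At the critical scale, with sublinear deficits of collision entropy, the worst case for Pearson's statistic is exactly the noncentral chi-squared law with noncentrality $\Lambda$.
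\end{abstract}

\maketitle

\section{Introduction}
The exact test of \citet{Fisher} owes its validity to a physical act of randomization. A natural experiment has no such act. What remains is some chance in who is exposed and some chance in who has the outcome. \citet{KOT} showed that these two kinds of chance reinforce each other. Consider an infinite population of independent individuals, in which hidden characteristics determine fractions $R_p^2$ and $R_r^2$ of the variance of a binary exposure and a binary outcome. Then the $\phi$ coefficient of a non-causal association satisfies $|\phi|\le R_pR_r$, so causal inference is warranted when the randomness $1-R_pR_r$ exceeds $1-|\phi|$. Those authors also observed that their criterion fails for dependent individuals. A single coin can decide which half of a population is exposed, while every propensity remains $1/2$. They suggested that entropy might account for dependence, sample size, randomness, and balance together, and they left the question open.

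\emph{This paper determines how much entropy is needed for inference from an observational study to behave as it would in a randomized experiment.} We treat the exposures of all $n$ individuals as one random vector and their outcomes as another. Given the hidden confounder, each vector falls short of the entropy of a uniformly random rearrangement by some number of nats, its \emph{entropy deficit}. Data processing shows that the contingency table is close to its randomized law if one of the two deficits, $\Delta_e$ or $\Delta_d$, is close to zero. Our main result, Theorem~\ref{main}, is that their product controls the error:
\begin{equation}\label{intro}
D\big(\text{law of the table}\,\big\|\,\text{its law under randomization}\big)\ \le\ C\,\kappa(b_e)\,\kappa(b_d)\,\frac{\Delta_e\,\Delta_d}{n}.
\end{equation}
Here $D$ is relative entropy, $C$ is an absolute constant, $b_e$ and $b_d$ are the smallest marginal proportions, and $\kappa$ is the function in \eqref{kappa}. The inequality holds for every sample size, every table size, and every pattern of dependence among individuals. It contains all four of the quantities that \citet{KOT} hoped to unify. Informally, a mechanism cannot fabricate an effect unless its control over the exposures, multiplied by its knowledge of the outcomes, is of order $n$.

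We also find what happens when the product is of order $n$. Theorem~\ref{limit} shows that dependence and confounding, with sublinear deficits, can only add an independent shift to the usual Gaussian limit. It bounds the shift with the best constant, and it covers rank tests and differences in means as well as tables. Theorem~\ref{sharp} shows that the bound is attained, by confounded studies that no procedure can tell apart from randomized trials with a real effect.

\subsection{Comparison to previous work}
The threshold of \citet{KOT} was extended to finite samples and measured covariates in \citet{KOT2}, still with individualistic assignment. Bounds on bias that multiply a treatment parameter by an outcome parameter appear in \citet{CH} and \citet{Assaad}, and divergences serve as sensitivity parameters in \citet{JRZ}. These works bound population quantities. The model of \citet[Chapter 4]{Rose} gives finite-sample tests by bounding the odds of treatment of each individual, and it makes no use of chance in the outcomes. \citet{BWBS} bound the excess size of a conditional permutation test by a total variation distance between true and assumed assignment laws. Such a bound need not say anything once $\Delta_e$ is large. Our condition $\Delta_e\Delta_d=o(n)$ resembles the product rate of doubly robust estimation \citep{DML}, which concerns particular estimators and independent observations. Inequality \eqref{intro} concerns the whole law of the table.

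The idea that two independent weak sources of randomness can produce a nearly perfect one goes back to \citet{CG}. The closest mathematical result we know is that of \citet[Theorem 5.2]{KR}. For probability densities $f,g$ on the sphere $S^{n-1}$, they show that the average of $f(x)g(y)$ over orthogonal pairs is $1+O(\log(2\|f\|_\infty)\log(2\|g\|_\infty)/n)$ when this error is small. They also sketch a version for the cube, where parity is an obstruction. Our argument for collision entropy follows their outline, which combines spectral decay with a level-$k$ inequality in the manner of \citet{KKL}. Product mixing in permutation groups is studied by \citet{Gowers}, \citet{Eberhard}, and \citet{KL}. The last of these proves level-$k$ and spectral bounds of the kind we need, with a loss polynomial in a globalness parameter. Related hypercontractive inequalities are in \citet{FOW} and \citet{Salez}. What is new in \eqref{intro} is a bound on the entire table, in terms of Shannon entropy, with no additive terms and with the optimal dependence on the margins. When the deficits are proportional to $n$, \citet{YAC} determine the exponential rate of the largest possible probability of a given table. That scale is too coarse to decide whether a test keeps its level.

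\subsection{Outline}
Section~\ref{methods} defines the model, the deficits, and a threshold computed from the data. Section~\ref{results} states the results, and Section~\ref{applications} applies them. Section~\ref{discussion} discusses their limits. All proofs are in Appendix~\ref{proofs}.

\section{Methods}\label{methods}
Each of $n$ individuals has an exposure $e_i$ and a response type $d_i$, which lists that individual's potential outcomes. The null hypothesis $H_0$ is that exposure changes no outcome. Under $H_0$ we identify $d_i$ with the observed outcome. Write $\be=(e_1,\dots,e_n)$ and $\bd=(d_1,\dots,d_n)$. Let $U$ be a hidden variable that holds their common causes. We assume only that
\[
\be \text{ and } \bd \text{ are independent given } U.
\]
The variable $U$ can be of any dimension, and the coordinates of either vector can depend on one another in any way. The model of \citet{KOT} is the case in which $U$ lists every propensity and risk and all coordinates are independent given $U$.

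We condition on $U$ and on the margins, that is, on the number of individuals in each exposure category and of each response type. This preserves the independence of $\be$ and $\bd$. Suppose $K\ge2$ exposure categories and $L\ge2$ response types occur, with proportions $\pi_e$ and $\pi_d$. Let $\Omega_e$ and $\Omega_d$ be the sets of vectors with these margins, and let $u_e$ and $u_d$ be the uniform laws on them. A study is then described by two arbitrary laws, $\mu$ on $\Omega_e$ and $\nu$ on $\Omega_d$.

Let $N=N(\be,\bd)$ be the $K\times L$ table of counts. Write $P=P_{\mu,\nu}$ for its law, and $F$ for the hypergeometric law of Fisher's test. If $\mu=u_e$ or $\nu=u_d$ then $P=F$. In particular $F$ is the law of $N$ in a completely randomized experiment.

\subsection{Entropy deficits and balance}
Logarithms are natural. We use the divergences
\[
D_1(p\|q)=\sum_a p_a\log\frac{p_a}{q_a},\qquad D_2(p\|q)=\log\sum_a\frac{p_a^2}{q_a}=\log\big(1+\chi^2(p\|q)\big),
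\]
which satisfy $D_1\le D_2$. For $\gamma\in\{1,2\}$ the \emph{entropy deficits} are
\[
\Delta_e^{(\gamma)}=D_\gamma(\mu\|u_e),\qquad \Delta_d^{(\gamma)}=D_\gamma(\nu\|u_d).
\]
Thus $\Delta_e^{(1)}$ is $\log|\Omega_e|$ minus the Shannon entropy of $\be$, and $\Delta_e^{(2)}$ is the same with collision entropy. If no assignment is more than $\ee^{\Delta}$ times as likely as it would be under randomization, then both are at most $\Delta$. If one coin chooses between two known halves of the population, then both are about $n\log2$.

Let $b_e$ and $b_d$ be the smallest entries of $\pi_e$ and $\pi_d$. For $b\in(0,1/2]$ define
\begin{equation}\label{kappa}
\kappa(b)=\frac{2\sinh\ell}{\ell},\qquad \ell=\log\frac{1-b}{b},
\end{equation}
with $\kappa(1/2)=2$. The function $\kappa$ is decreasing. It lies within absolute constant factors of $1/(b\log(1/b))$, and it converts entropy into variance.

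\begin{lemma}\label{convert}
If the smallest entry of a probability vector $\pi$ is $b\in(0,1/2]$, then
\[
\sup_{p\ne\pi}\ \chi^2(p\|\pi)/D_1(p\|\pi)=\kappa(b).
\]
\end{lemma}

\noindent Lemma~\ref{convert} is a form of a known refinement of Pinsker's inequality \citep{Hoeffding,OW}; see Appendix~\ref{aconvert}. With $\kappa_e=\kappa(b_e)$ and $\kappa_d=\kappa(b_d)$, we define the \emph{confounding index}
\begin{equation}\label{index}
\Lambda^{(\gamma)}=\kappa_e\kappa_d\,\Delta_e^{(\gamma)}\Delta_d^{(\gamma)}/n .
\end{equation}
By Lemma~\ref{convert}, $\kappa_e\Delta_e/n$ and $\kappa_d\Delta_d/n$ are entropic counterparts of $R_p^2$ and $R_r^2$.

\subsection{The threshold, $T_\alpha$, for the confounding index}\label{thresh}
Let $X^2$ be Pearson's statistic for the observed table, and let $\chi^2_{\rm df}(\Lambda)$ be a chi-squared variable with ${\rm df}=(K-1)(L-1)$ degrees of freedom and noncentrality $\Lambda$. Treating $X^2$ as fixed, define
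\[
T_\alpha=\sup\big\{\Lambda\ge0:\ \Pr\big(\chi^2_{\rm df}(\Lambda)\ge X^2\big)\le\alpha\big\}.
\]
We reject $H_0$ when a bound on $\Lambda^{(2)}$, specified in advance, is less than $T_\alpha$. Theorem~\ref{sharp} gives the large-sample justification for this rule.

\section{Results}\label{results}
Our main result compares an arbitrary study with a randomized experiment.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n$, $K$, $L$, all margins, and all laws $\mu$ and $\nu$,
\[
D_\gamma(P\|F)\le C\Lambda^{(\gamma)}\qquad\text{for }\gamma=1\text{ and }\gamma=2 .
\]
\end{theorem}

\noindent Theorem~\ref{main} is proven in Appendices~\ref{alevel}--\ref{ashannon}. It does not assume $H_0$. The table of exposures against observed outcomes is a function of $N$, so the theorem applies to estimation as well as testing.

\begin{corollary}[Randomization inference without randomization]\label{cor}
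Let $C$ be as in Theorem~\ref{main}, and use the Shannon deficits.
\begin{description}
\item[(i) Every procedure is protected] The rejection probability of any test based on the table, and the coverage of any confidence interval for the average treatment effect based on the table, are within $(C\Lambda^{(1)}/2)^{1/2}$ of their values under complete randomization.
\item[(ii) Average deficits suffice] After averaging over $U$ and the margins, the error in (i) is at most $\big(C\,\E[\kappa_e\Delta_e]\,\E[\kappa_d\Delta_d]/2n\big)^{1/2}$.
\item[(iii) Few outcome vectors are dangerous] Fix $\mu$ and a test based on the table that has level $\alpha$ under $F$. Under $H_0$, the fixed outcome vectors for which it rejects with probability above $\alpha+\varepsilon$ make up at most a fraction $\exp\{-2\varepsilon^2n/(C\kappa_e\kappa_d\Delta_e)\}$ of $\Omega_d$.
\item[(iv) Covariates can be used] Split the individuals into fixed strata of sizes $n_s$, and condition on the margins of each. Let $\Delta_{e,s}$ and $\Delta_{d,s}$ be the expected deficits of stratum $s$ given the earlier strata. The relative entropy between the joint law of the stratum tables and their law under stratified randomization is at most $C\sum_s\kappa_{e,s}\kappa_{d,s}\Delta_{e,s}\Delta_{d,s}/n_s$, omitting strata with constant exposure or response type.
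\end{description}
\end{corollary}

\noindent Corollary~\ref{cor} is proven in Appendix~\ref{acor}. In (iv), the $\Delta_{e,s}$ add up to the total deficit of $\be$ relative to stratified randomization, so dependence between strata is allowed.

Next we let $n\to\infty$ and look for exact constants. The numbers of categories may now grow, so continuous outcomes are included. Assign \emph{scores} $\xi(e_i)$ and $\zeta(d_i)$ in Euclidean spaces of fixed dimensions. They may depend on $n$. We require that they have mean zero and identity covariance under $\pi_e$ and $\pi_d$, and norm at most a constant $M$. Put
\[
Z=\frac1{\sqrt n}\sum_{i=1}^n\xi(e_i)\otimes\zeta(d_i),\qquad
\kappa(\xi,\pi)=\sup_{p\neq\pi}\frac{|\E_p\xi-\E_\pi\xi|^2}{D_1(p\|\pi)} .
\]
The \emph{Pearson scores} are orthonormal bases for the mean-zero functions of the categories. For them $|Z|^2=X^2$, and $\kappa(\xi,\pi_e)=\kappa(b_e)$ by Lemma~\ref{convert}. Ranks as scores give the Wilcoxon, Kruskal--Wallis, and Spearman statistics. Let $G$ be a standard Gaussian vector of the same dimension as $Z$.

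\begin{theorem}\label{limit}
Define $\Lambda^{(\gamma)}$ by \eqref{index} with $\kappa_e=\kappa(\xi,\pi_e)$ and $\kappa_d=\kappa(\zeta,\pi_d)$.
\begin{description}
\item[(i) Confounding is an independent shift] Suppose that $\Delta_e^{(1)},\Delta_d^{(1)}=o(n)$ and $\limsup\Lambda^{(1)}\le\Lambda_0<\infty$. Then $Z$ is tight, and each of its limit laws is that of $G+V$, where $V$ is independent of $G$ and $\E|V|^2\le\Lambda_0$.
\item[(ii) Collision entropy bounds the shift surely] If the same hypotheses hold with $\gamma=2$, then $|V|^2\le\Lambda_0$ almost surely.
\item[(iii) Large deficits] With no restriction on the deficits, $|Z|\le(1+o(1))\sqrt{\Lambda^{(2)}}+O_P(1)$.
\end{description}
\end{theorem}

\noindent Theorem~\ref{limit} is proven in Appendix~\ref{alimit}.

\begin{rem}
For a $2\times2$ table with margins bounded away from zero, (iii) gives $|\phi|\le(\Lambda^{(2)}/n)^{1/2}+o_P(1)$. So the threshold $1-|\phi|$ of \citet{KOT} remains sufficient under arbitrary dependence, once their randomness $1-R_pR_r$ is replaced by $1-(\Lambda^{(2)}/n)^{1/2}$.
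\end{rem}

\begin{corollary}[Average treatment effects]\label{ate}
Let the exposure be binary, with exposed proportion $p$ converging to a point of $(0,1)$. Let $d_i=(y_i(0),y_i(1))\in[0,1]^2$, and suppose that the variance over $i$ of $w_i=y_i(1)/p+y_i(0)/(1-p)$ is bounded away from zero. Let $\tau$ be the average of $y_i(1)-y_i(0)$, and let $\hat\tau$ be the observed difference in means. If $\Delta^{(1)}_e\Delta^{(1)}_d=o(n)$, then
\[
\frac{\sqrt n\,(\hat\tau-\tau)}{\sqrt{p(1-p)\Var(w)}}\Rightarrow N(0,1),
\]
and Neyman's confidence interval for $\tau$ has at least its nominal coverage in the limit.
\end{corollary}

\noindent Corollary~\ref{ate} is proven in Appendix~\ref{aate}.

Finally we return to tables and show that nothing better is possible. Using the Pearson scores, let $F^v$ be the noncentral hypergeometric law $F^v(N)\propto F(N)\exp\langle v,Z\rangle$. This is the law, given its margins, of the table from a randomized trial on independently sampled individuals with a real effect of order $|v|/\sqrt n$. Write $\TV$ for total variation distance.

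\begin{theorem}\label{sharp}
Fix $K$ and $L$, and let $\pi_e$ and $\pi_d$ converge to positive vectors. Let $0<\Lambda_0<\infty$.
\begin{description}
\item[(i) The noncentral calibration is valid] Suppose that $\Delta_e^{(2)},\Delta_d^{(2)}=o(n)$ and $\limsup\Lambda^{(2)}\le\Lambda_0$. Then $P$ is within $o(1)$ in total variation of a mixture of the laws $F^v$ with $|v|^2\le\Lambda_0$. Moreover $\limsup\Pr(X^2\ge c)\le\Pr(\chi^2_{\rm df}(\Lambda_0)\ge c)$ for every $c$.
\item[(ii) It is exact] There are studies under $H_0$ with $\Delta_e^{(1)}=\Delta_e^{(2)}=o(n)$, $\Delta_d^{(1)}=\Delta_d^{(2)}=o(n)$, and $\Lambda^{(2)}\to\Lambda_0$, such that $\TV(P,F^{v_n})\to0$ and $|v_n|^2\to\Lambda_0$.
\item[(iii) The product condition is necessary] Let $\delta_e,\delta_d=o(n)$ be any positive sequences with $\delta_e\delta_d/n\to c\in(0,\infty)$. There are studies under $H_0$ with $\Delta^{(\gamma)}_e\sim\delta_e$ and $\Delta^{(\gamma)}_d\sim\delta_d$ for both $\gamma$, such that $\TV(P,F^{v_n})\to0$ and $|v_n|^2\to4c$.
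\end{description}
\end{theorem}

\noindent Theorem~\ref{sharp} is proven in Appendix~\ref{asharp}.

\begin{rem}
In (ii) we have $\liminf D_1(P\|F)\ge\Lambda_0/2$, by lower semicontinuity of relative entropy. So for every choice of limiting margins, Theorem~\ref{main} is sharp up to its absolute constant. We may also relabel the individuals by a uniform permutation and include that permutation in $U$. The deficits do not change, and the data become uniform given the table, as they are in the randomized trial. Hence no procedure, whether or not it is based on the table, separates these confounded studies from trials with a real effect.
\end{rem}

\section{Example applications}\label{applications}

\subsection{Can an insider bias a trial?}
Consider a two-arm trial with a binary outcome and fixed margins bounded away from zero. An assignment is drawn by complete randomization. An insider then alters up to $m$ of its entries in any way that keeps the arm sizes. No assignment becomes more than $(\ee n/m)^m$ times as likely, so $\Delta_e\le m\log(\ee n/m)$. Suppose the outcomes are exchangeable, and all that the insider knows about them is a $k$-bit message $U$. Then $\E\Delta^{(1)}_d=I(U;\bd)\le k\log2$. By Corollary~\ref{cor}(ii), the size of every test based on the table rises by at most
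\[
O\Big(\sqrt{mk\log(\ee n/m)/n}\Big).
\]
For $m=n^{0.7}$ and $k=n^{0.2}$ this tends to zero. Neither restriction would suffice alone. Knowing every outcome, the same insider could move $Z$ by an amount of order $n^{0.2}$. Knowing only $k$ suitable bits but choosing the whole assignment, the insider could move it by an amount of order $n^{0.1}$.

\subsection{How much entropy is needed to link smoking and COPD?}
Table~\ref{T1} shows the data of \citet{Terz}, as tabulated by \citet{KOT}. Here $n=14{,}166$, $\phi=0.158$, and $X^2=356$, so $T_{0.05}\approx(18.86-1.645)^2\approx296$.

\begin{table}[ht]
\centering
\caption{Smoking and chronic obstructive pulmonary disease (COPD).}\label{T1}
\begin{tabular}{rcc}
\toprule
 & Never smoked & Smoked\\
\midrule
COPD & 318 & 1,631\\
No COPD & 4,679 & 7,538\\
\bottomrule
\end{tabular}
\end{table}

From $b_e=0.353$ and $b_d=0.138$ we find $\kappa_e=2.13$ and $\kappa_d=3.33$. The rule of Section~\ref{thresh} rejects $H_0$ if the geometric mean of the two collision deficits is below about $770$ nats, or $0.054$ nats per person. This budget covers everything that the confounder predicts, together with all dependence through households and social contacts. The figure is a large-sample approximation, and we do not claim that the actual deficits are this small.

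\section{Discussion}\label{discussion}
Randomization makes $\Delta_e$ zero, and for that reason it needs no assumption about outcomes. Theorem~\ref{main} places this guarantee at one end of a continuous trade-off. With balanced margins, an assignment may lose $\Delta_e$ nats without harm as long as the outcomes lose much less than $n/\Delta_e$. Since $U$ need only contain the common causes, predictors of the outcome that are independent of the assignment mechanism can be left out of it.

The results have limits. The deficits are sensitivity parameters and cannot be estimated from the table. The constant that our proof gives for Theorem~\ref{main} is far too large for numerical work, which should rely on Theorems~\ref{limit} and~\ref{sharp}. When one deficit is proportional to $n$, Theorem~\ref{main} does no better than data processing, up to a factor depending on the margins. Theorem~\ref{limit}(iii) still applies there, but we do not claim that it is sharp.

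\subsection{Future directions}
We know only that the best constant in Theorem~\ref{main} is at least $1/2$. A small explicit value would give a practical finite-sample test. It would also be useful to have versions of the theorem for designs that are not uniform within strata, and for interference between individuals.

\appendix
\section{Mathematical proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{convert}}\label{aconvert}
For two categories with masses $b\le1/2$ and $1-b$, \citet[Theorem 1]{Hoeffding} gives
\[
D_1\big((p,1-p)\,\|\,(b,1-b)\big)\ge (p-b)^2\,\frac{\log((1-b)/b)}{1-2b},
\]
where the last factor is $2$ if $b=1/2$. This says that $\chi^2\le\kappa(b)D_1$. Equality holds at $p=1-b$, and for $b=1/2$ the ratio $\chi^2/D_1$ tends to $2$ as $p\to1/2$.

In general, maximize $\chi^2(p\|\pi)-\kappa(b)D_1(p\|\pi)$ over the simplex. Entropy has infinite slope at the boundary, so a maximizer is interior. There the ratios $f_a=p_a/\pi_a$ make $2f_a-\kappa(b)\log f_a$ constant in $a$. By strict convexity they take at most two values. Merging categories with equal ratios changes neither divergence, and it leaves at most two categories, each of mass at least $b$. Since $\kappa$ is decreasing, the maximum is zero. The supremum is approached by changing the mass of the rarest category as above and rescaling the others. \hfill$\blacksquare$

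\subsection{Lemmas for Theorem~\ref{main}}\label{alevel}
We use standard facts about representations of $S_n$ \citep{Sagan}. The irreducible representation indexed by a partition $\lambda$ is real, and $\dim\lambda$ counts the standard tableaux of shape $\lambda$. Its \emph{level} is $n-\lambda_1$.

Let $\Omega$ be the set of vectors of length $n$ with category proportions $\pi$. Let $b=\min\pi\le1/2$, and put
\[
\tk=\frac1{b\log(1/b)}\ge\ee .
\]
Norms of functions on $\Omega$ are taken under the uniform law. The group $S_n$ permutes coordinates. Let $\mathcal V_k\subset L^2(\Omega)$ be the sum of the isotypic components of level $k$, and let $f_k$ be the projection of $f$ onto $\mathcal V_k$. By the branching rule, an irreducible representation of level $k$ is spanned by vectors that are each fixed by the permutations of some $n-k$ coordinates. So every element of $\mathcal V_k$ is a sum of functions that each depend on $k$ coordinates.

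\begin{lemma}\label{moment}
If $1\le k\le bn/4$, $h\in\mathcal V_k$, and $q\ge2$ is even, then $\|h\|_q\le(128\ee^2\tk q)^{k/2}\|h\|_2$.
\end{lemma}

\begin{proof}
Choose $m=\lfloor n/2\rfloor$ disjoint transpositions $\tau_s=(i_s\,j_s)$. Let $Q$ be the orthogonal projection onto the sum of their joint eigenspaces in which exactly $k$ eigenvalues are $-1$.

\emph{Step 1: averaging $Q$.} The average $\bar Q$ of $Q$ over all choices of the transpositions is central in the group algebra. So it acts on the $\lambda$-component by the scalar $\binom mk M_\lambda/\dim\lambda$, where $M_\lambda$ is the dimension of one such joint eigenspace in the irreducible representation. In terms of Schur functions, Frobenius reciprocity identifies $M_\lambda$ with the coefficient of $s_\lambda$ in $s_{(1)}^{n-2m}s_{(2)}^{m-k}s_{(1,1)}^k$.

Let $\lambda$ have level $k$, and let $\bar\lambda$ be $\lambda$ without its first row. The first two factors contain $s_{(n-2k)}$. By Pieri's rule, each remaining factor may add one box to the first row and one box to $\bar\lambda$, in the order given by any standard tableau of $\bar\lambda$. All intermediate shapes are partitions because $k\le n-2k$. Hence $M_\lambda\ge\dim\bar\lambda$. Also $\dim\lambda\le\binom nk\dim\bar\lambda$. Since $k\le n/8$, the scalar is at least $\binom mk/\binom nk\ge4^{-k}$. Therefore $h=\bar Qh'$ with $h'\in\mathcal V_k$ and $\|h'\|_2\le4^k\|h\|_2$. It now suffices to show, for each $Q$ and each $h\in\mathcal V_k$, that
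\begin{equation}\label{Qbound}
\|Qh\|_q^2\le(8\ee^2\tk q)^k\|h\|_2^2 .
\end{equation}

\emph{Step 2: the form of $Qh$.} A product of $k+1$ distinct operators $I-\tau_s$ annihilates any function of $k$ coordinates. So $Qh=\sum_{|S|=k}h_S$, where $h_S=2^{-k}\prod_{s\in S}(I-\tau_s)h$, and the $h_S$ lie in distinct joint eigenspaces. A function of $k$ coordinates contributes to $h_S$ only if it involves exactly one coordinate from each pair in $S$. Writing $\delta_a$ for the basis vector of category $a$, we obtain
\[
h_S(x)=\Big\langle A_S,\ \bigotimes_{s\in S}(\delta_{x_{i_s}}-\delta_{x_{j_s}})\Big\rangle
\]
for some array $A_S$. We may take $A_S$ to have $\pi$-mean zero in each argument. Let $\|A_S\|$ be its norm in $L^2(\pi^{\otimes k})$.

With independent coordinates of law $\pi$, the mean square of $h_S$ would be $2^k\|A_S\|^2$. Because $2k\le bn/2$, any pattern on $2k$ coordinates has probability in $\Omega$ at least $4^{-k}$ times its probability under independence. Thus
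\begin{equation}\label{Asum}
\sum_S\|A_S\|^2\le2^k\sum_S\|h_S\|_2^2\le2^k\|h\|_2^2 .
\end{equation}

\emph{Step 3: comparison with independent variables.} Expand $\E(Qh)^q=\sum\E[h_{S_1}\cdots h_{S_q}]$. Applying $\tau_s$ shows that a term vanishes unless each $s$ lies in an even number of the sets. A surviving term depends on $r\le qk$ coordinates. Any pattern on $r$ coordinates has probability in $\Omega$ at most $n^r(n-r)!/n!\le\ee^r$ times its probability under independence. Let $a_s,a_s'$ be independent with law $\pi$, let $\epsilon_s$ be independent uniform signs, and put $z_s=\epsilon_s(\delta_{a_s}+\delta_{a'_s})$. Taking absolute values in the surviving terms gives
\begin{equation}\label{Wcomp}
\|Qh\|_q^q\le\ee^{qk}\,\E W^q,\qquad W=\sum_{|S|=k}\Big\langle|A_S|,\bigotimes_{s\in S}z_s\Big\rangle ,
\end{equation}
where $|A_S|$ is the entrywise absolute value.

\emph{Step 4: moments of $W$.} Let $y$ be a function of the category, with norm $\|y\|$ in $L^2(\pi)$. We have $\max|y|\le\|y\|/\sqrt b$ and $b\log^j(1/b)\le j!$. Hence
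\[
\E\langle y,z_s\rangle^{2j}\le4^jb^{1-j}\|y\|^{2j}\le j!\,(4\tk\|y\|^2)^j ,
\]
and odd moments vanish. Since $\binom q{2j}j!\le\binom{q/2}jq^j$, the binomial theorem gives
\[
\|t+\langle y,z_s\rangle\|_q^2\le t^2+4\tk q\|y\|^2\qquad\text{for real } t .
\]
We tensorize in the usual way \citep[Chapter 9]{OD}. Write a multilinear form in $z_1,\dots,z_m$ as $W_0+\langle y,z_m\rangle$, where $W_0$ and the $y_a$ are multilinear in the other variables. By the last display and Minkowski's inequality in $L^{q/2}$, its squared $q$-norm is at most $\|W_0\|_q^2+4\tk q\sum_a\pi_a\|y_a\|_q^2$. Induction on $m$ gives $\|W\|_q^2\le(4\tk q)^k\sum_S\|A_S\|^2$. With \eqref{Asum} and \eqref{Wcomp} this proves \eqref{Qbound}.
\end{proof}

\begin{lemma}\label{level}
Let $f\ge0$ have mean one on $\Omega$, and let $A=\log\|f\|_2^2$ satisfy $\tk A\le n/4$. With $C_1=512\ee^3$,
\[
\|f_k\|_2^2\le(C_1\tk A/k)^k\qquad\text{for }1\le k\le A .
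\]
\end{lemma}

\begin{proof}
Put $t=A/k\ge1$. If $t\le\log(1/b)$, then $\ee^t/t\le\tk$, since $\ee^t/t$ increases on $[1,\infty)$. So $\|f_k\|_2^2\le\ee^{A}\le(\tk t)^k$.

Otherwise $k<A/\log(1/b)=b\tk A\le bn/4$. Choose an even $q\in[2t,4t]$, with conjugate exponent $q'$. Interpolation between $L^1$ and $L^2$ gives $\|f\|_{q'}\le\ee^{A/q}\le\ee^{k/2}$. By H\"older's inequality and Lemma~\ref{moment},
\[
\|f_k\|_2^2=\langle f,f_k\rangle\le\ee^{k/2}(512\ee^2\tk t)^{k/2}\|f_k\|_2 .\qedhere
\]
\end{proof}

Dimension bounds like the next one are standard. We include a proof for completeness.

\begin{lemma}\label{dim}
Let $j\ge1$. If the first row and first column of $\lambda$ both have length at most $n-j$, then $\dim\lambda\ge(n/8j)^j$.
\end{lemma}

\begin{proof}
We may assume that $j<n/8$ and, by transposing, that the first row is at least as long as the first column. Suppose $\lambda_1\ge n/8$. Delete boxes until only the first row and $j$ other boxes remain, which cannot increase the dimension. Start the first row with $1,\dots,j$, and place any $j$ of the other $\lambda_1$ numbers in the lower boxes. This gives $\binom{\lambda_1}j\ge(n/8j)^j$ standard tableaux. If $\lambda_1<n/8$, all hooks are shorter than $n/4$. The hook length formula then gives $\dim\lambda\ge(4/\ee)^n\ge\ee^{n/8\ee}\ge(n/8j)^j$.
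\end{proof}

\subsection{Proof of Theorem~\ref{main} for $\gamma=2$}\label{arenyi}
Let $f$ and $g$ be the densities of $\mu$ and $\nu$ with respect to the uniform laws, and put $A=\log\|f\|_2^2$ and $B=\log\|g\|_2^2$. By symmetry assume $A\le B$. Put $\theta=\tk_e\tk_dB/n$. Since $\tk$ and $\kappa$ are comparable, it suffices to bound $D_2(P\|F)$ by an absolute constant times $\theta A$. Data processing gives $D_2(P\|F)\le A$, so we may assume $\theta\le1/(8C_1)$.

Two pairs $(x,y)\in\Omega_e\times\Omega_d$ have the same table exactly when they lie in the same orbit of the diagonal action of $S_n$. So $dP/dF=\Pi(f\otimes g)$, where $\Pi$ is the orthogonal projection onto invariant functions. By Schur's lemma, the tensor product of two inequivalent irreducibles has no invariant vector. The tensor product of two copies of $\lambda$ has one invariant line, spanned by the unit vector $(\dim\lambda)^{-1/2}\sum_a\varphi_a\otimes\varphi_a$, where $(\varphi_a)$ is an orthonormal basis. Decomposing $f$ and $g$ into orthogonal irreducible pieces therefore gives
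\begin{equation}\label{schur}
\frac{dP}{dF}=1+\sum_{k\ge1}H_k,\qquad H_k=\Pi(f_k\otimes g_k),\qquad\|H_k\|_2^2\le\frac{\|f_k\|_2^2\,\|g_k\|_2^2}{m_k}.
\end{equation}
Here the $H_k$ are orthogonal, and $m_k$ is the least dimension of a level-$k$ representation that occurs in both spaces.

Suppose first that $K,L>n/2$. Then $b_e=b_d=1/n$, so $\tk_e\tk_d\ge n$ and $B\le\theta<1$. By \eqref{schur}, $\chi^2(P\|F)\le(\ee^A-1)(\ee^B-1)\le4\theta A$, as required.

Otherwise, by Young's rule, every representation common to both spaces has at most $n/2$ rows. Lemma~\ref{dim} gives $m_k\ge(n/8j)^j$ for $1\le j\le\min\{k,n/2\}$. Our assumption on $\theta$ makes Lemma~\ref{level} applicable to $f$ and $g$, and it gives $s:=8C_1\tk_dB/n\le1$. We claim that
\begin{equation}\label{gk}
\|g_k\|_2^2/m_k\le s^{\min\{k,J\}},\qquad J=\max\{1,\lfloor B\rfloor\}.
\end{equation}
For $k\le B$, use Lemma~\ref{level} and $j=k$. For $k>B\ge1$, use $\|g_k\|_2^2\le\ee^B\le\ee^{2J}$ and $j=J$. For $B<1$, use $\|g_k\|_2^2\le\ee^B-1\le2B$ and $j=1$.

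Put $t=C_1\tk_eAs=8C_1^2\theta A$. If $A<1$, then \eqref{schur} and \eqref{gk} give
\begin{equation}\label{smallA}
\chi^2(P\|F)\le s(\ee^A-1)\le2sA\le t .
\end{equation}
If $A\ge1$, put $j=\lfloor A\rfloor\le J$. Then \eqref{schur}, \eqref{gk}, and Lemma~\ref{level} give
\begin{equation}\label{tails}
\|H_k\|_2^2\le\frac{t^k}{k!}\quad(k\le j),\qquad\sum_{k>j}\|H_k\|_2^2\le\ee^As^j\le(\ee^2s)^j\le\frac{t^j}{j!}.
\end{equation}
So $\chi^2(P\|F)\le2(\ee^t-1)\le\ee^{2t}-1$. In both cases $D_2(P\|F)\le2t$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{main} for $\gamma=1$}\label{ashannon}
A law with a small Shannon deficit can have a very large collision deficit. We split each law along the level sets of its density, as is common for weak random sources, and we treat the levels in two different ways to avoid an additive constant. In this subsection $D_\gamma(\mu)$ denotes divergence from the uniform law, and $C'$ denotes absolute constants.

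By Appendix~\ref{arenyi} there is $c=C'\kappa_e\kappa_d/n$ such that, for all laws $\mu,\nu$ with $A=D_2(\mu)$ and $B=D_2(\nu)$,
\[
D_2(P_{\mu,\nu}\|F)\le\min\{cAB,\ A,\ B\}.
\]
Let $\rho(\mu,\nu)=\|dP_{\mu,\nu}/dF-1\|_{L^2(F)}$. This is convex in each argument, and $D_1(P_{\mu,\nu}\|F)\le\rho^2$. Put $\omega(t)=\sqrt t\,\ee^{t/4}$. From $\ee^t-1\le t\ee^t$ we get
\begin{equation}\label{rho}
\rho(\mu,\nu)\le\sqrt c\,\omega(A)\omega(B),\qquad\text{and}\qquad\rho(\mu,\nu)\le\sqrt{cB}\,\omega(A)\quad\text{if }cB\le1/2 .
\end{equation}

\emph{Step 1: two kinds of pieces.} A \emph{simple piece} is a law $\mu$, with cost $D_2(\mu)$. A \emph{compound piece} is a mixture $\mu=\sum_jt_j\mu_j$, with cost
\[
\max\Big\{D_1(\mu),\ \Big(\sum_jt_j\,\omega(D_2(\mu_j))\Big)^2\Big\}.
\]
For any two pieces,
\begin{equation}\label{pieces}
D_1(P_{\mu,\nu}\|F)\le2c\cdot\operatorname{cost}(\mu)\operatorname{cost}(\nu).
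\end{equation}
For two simple pieces this follows from $D_1\le D_2$. For two compound pieces it follows from the first bound in \eqref{rho} and convexity. Now let $\mu$ be compound and $\nu$ simple; the opposite case is symmetric. If $cB\le1/2$, use the second bound in \eqref{rho} and convexity. If $cB>1/2$, data processing gives $D_1(P_{\mu,\nu}\|F)\le D_1(\mu)\le2cB\operatorname{cost}(\mu)$.

\emph{Step 2: every law $\mu$ is a mixture of pieces with average cost at most $C'\Delta$, where $\Delta=D_1(\mu)$.} Let $f$ be its density, so that $\Delta=\E\Phi(f)$ with $\Phi(t)=t\log t-t+1\ge0$. Put
\[
E_1=\{f\le\ee^2\},\qquad E_j=\{\ee^j<f\le\ee^{j+1}\}\quad(j\ge2).
\]
Let $t_j=\mu(E_j)$, and for $t_j>0$ let $\mu_j=\mu(\cdot\,|E_j)$ and $A_j=D_2(\mu_j)$. On $E_j$ with $j\ge2$ we have $\Phi(f)\ge jf/2$. Therefore
\begin{equation}\label{levels}
A_j\le j+1+\log(1/t_j),\qquad\sum_{j\ge2}jt_j\le2\Delta,\qquad t_1\ge1-\Delta .
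\end{equation}

If $\Delta\ge1/2$, take every $\mu_j$ as a simple piece. Comparison with the law $(2^{-j})_{j\ge1}$ gives $\sum t_j\log(1/t_j)\le\sum jt_j$. The average cost is then at most $3\sum_{j\ge1}jt_j\le3(1+2\Delta)\le12\Delta$.

If $\Delta<1/2$, take as simple pieces the $\mu_j$ with $j\ge2$ and $t_j\ge\ee^{-4j}$. By \eqref{levels} they contribute at most $\sum_{j\ge2}6jt_j\le12\Delta$. Combine all other $\mu_j$ into one compound piece $\mu'$, whose mass $t$ satisfies $t\ge1-\Delta>1/2$. Since $f\log f>0$ on the sets left out of $\mu'$,
\[
D_1(\mu')\le\Delta/t+\log(1/t)\le4\Delta .
\]
The pointwise bound $(f1_{E_1}-1)^2\le2\ee^2\Phi(f)$ gives $A_1\le\Var(f1_{E_1})/t_1^2\le8\ee^2\Delta$, and so $\omega(A_1)\le C'\sqrt\Delta$. For $j\ge2$ with $t_j<\ee^{-4j}$, the bound $\omega(A_j)\le C'\ee^{3A_j/8}$ and \eqref{levels} give
\[
t_j\,\omega(A_j)\le C't_j^{5/8}\ee^{3j/8}\le C't_j^{1/2}\ee^{-j/8}\le C'\sqrt\Delta\,\ee^{-j/8}.
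\]
Summing over $j$ shows that $\operatorname{cost}(\mu')\le C'\Delta$.

\emph{Step 3.} Decompose both $\mu$ and $\nu$ as in Step 2. The law $P_{\mu,\nu}$ is bilinear in $(\mu,\nu)$, and relative entropy is convex. Averaging \eqref{pieces} gives $D_1(P\|F)\le C'c\,\Delta_e^{(1)}\Delta_d^{(1)}$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}\label{acor}
Part (i) is Pinsker's inequality, since the average treatment effect is determined by the margins of $\bd$. Part (ii) follows by the Cauchy--Schwarz inequality. For (iii), let $\nu$ be uniform on the exceptional set $E$, so that $\Delta_d=\log(1/u_d(E))$. Then $2\varepsilon^2\le C\kappa_e\kappa_d\Delta_e\Delta_d/n$ by (i).

For (iv), apply the chain rule to the sequence of tables. By convexity, the term for stratum $s$ can only increase if we condition on all earlier exposures and response types in place of the earlier tables. Under this conditioning the two vectors in stratum $s$ remain independent, and Theorem~\ref{main} applies. One conditional deficit is a function of $\be$ and the other of $\bd$, so the expectation of their product is $\Delta_{e,s}\Delta_{d,s}$. \hfill$\blacksquare$

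\subsection{Proof of Theorem~\ref{limit}}\label{alimit}
We reveal individuals one at a time and combine the chain rule with Pinsker's inequality, as in \citet{Marton}. Each definition made for $\be$ is also made for $\bd$.

\emph{Step 1: ordering the individuals.} The variational formula for relative entropy gives
\[
\kappa(\xi,\pi)=4\sup_{y\ne0}|y|^{-2}\log\E_\pi\exp\langle y,\xi-\E_\pi\xi\rangle .
\]
The expression under the supremum is at most $2M/|y|$, and in polar coordinates it extends continuously to $|y|=0$. So $\kappa$ is a uniformly continuous function of the law of $\xi$, on the compact set of laws on the ball of radius $M$. Letting $y\to0$ shows that $\kappa_e\ge2$.

Put $m=\lceil n^{1/4}\rceil$ and $n'=n-m$. Let $\pi_i$ be the empirical distribution of $e_i,\dots,e_n$, which is determined by $e_1,\dots,e_{i-1}$. Suppose the individuals are put in uniformly random order. The average of a fixed bounded function of $\xi$ over the last $j$ of them is a reverse martingale in $j$, with variance $O(1/j)$. Apply Doob's inequality to a finite net of Lipschitz functions. It follows that the bounded Lipschitz distance between the laws of $\xi$ under $\pi_i$ and $\pi_e$ tends to zero in probability, uniformly in $i\le n'$.

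Reordering changes neither $Z$ nor the deficits, so we may fix one order in which this holds for both vectors. There are then $\varepsilon_n\to0$ and events $\mathcal E_e$, determined by $\be$ and of probability tending to one, on which
\begin{equation}\label{good}
\kappa(\xi,\pi_i)\le(1+\varepsilon_n)\kappa_e,\qquad|\Cov_{\pi_i}\xi-I|\le\varepsilon_n\qquad(i\le n').
\end{equation}

\emph{Step 2: a martingale and a drift.} Let $p_i$ be the law of $e_i$ given $e_1,\dots,e_{i-1}$. Under $u_e$ this law would be $\pi_i$, so the chain rule gives
\begin{equation}\label{chain}
\sum_i\E D_1(p_i\|\pi_i)=\Delta^{(1)}_e .
\end{equation}
Put $\alpha_i=\xi(e_i)-\E_{\pi_i}\xi$, $\bar\alpha_i=\E_{p_i}\xi-\E_{\pi_i}\xi$, and $\bar\alpha=(\bar\alpha_1,\dots,\bar\alpha_{n'})$. Define $\beta_i$, $\bar\beta_i$, and $\bar\beta$ likewise from $\zeta$ and $\bd$. By \eqref{chain}, Pinsker's inequality, and \eqref{good},
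\begin{equation}\label{energy}
\E|\bar\alpha|^2\le2M^2\Delta_e^{(1)},\qquad\E\big[|\bar\alpha|^21_{\mathcal E_e}\big]\le(1+\varepsilon_n)\kappa_e\Delta_e^{(1)} .
\end{equation}
The updating formula for sums of products \citep{Welford} reads $\sqrt n\,Z=\sum_{i<n}c_i\,\alpha_i\otimes\beta_i$, with $c_i=1+1/(n-i)$. The terms with $i>n'$ contribute $O(m)$. Hence $Z=W_n+V_n+o(1)$, where
\[
W_n=\frac1{\sqrt n}\sum_{i\le n'}c_i(\alpha_i\otimes\beta_i-\bar\alpha_i\otimes\bar\beta_i),\qquad V_n=\frac1{\sqrt n}\sum_{i\le n'}c_i\,\bar\alpha_i\otimes\bar\beta_i ,
\]
and
\begin{equation}\label{Vbound}
|V_n|\le(1+1/m)\,|\bar\alpha|\,|\bar\beta|/\sqrt n .
\end{equation}

Given the joint past, $e_i$ and $d_i$ are independent, and each has its law given its own past. So $W_n$ is a martingale sum with increments $O(n^{-1/2})$, and it is bounded in $L^2$. The conditional covariance of $\alpha_i\otimes\beta_i$ is the tensor product of $\Cov_{\pi_i}\xi$ and its counterpart for $\bd$, up to an error of the order of $\|p_i-\pi_i\|_1$ plus its counterpart. If both Shannon deficits are $o(n)$, the average of these errors over $i$ tends to zero in $L^1$, by \eqref{chain} and Pinsker's inequality. By \eqref{good} and the martingale central limit theorem \citep[Corollary 3.1]{HH}, we then have $W_n\Rightarrow G$.

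\emph{Step 3: conditioning.} Let $\mu'=\mu(\cdot\,|A)$, where $\mu(A)\ge\delta>0$. Primes denote the quantities built from $\mu'$, in the same order. Directly from the definitions,
\begin{equation}\label{cond}
D_1(\mu'\|u_e)\le\frac{\Delta_e^{(1)}+1}{\delta}+\log\frac1\delta,\qquad D_1(\mu'\|u_e)\le\Delta_e^{(2)}+2\log\frac1\delta .
\end{equation}
The chain rule for $D_1(\mu'\|\mu)\le\log(1/\delta)$ and Pinsker's inequality give
\begin{equation}\label{stable}
\E_{\mu'}|\bar\alpha'-\bar\alpha|^2\le2M^2\log(1/\delta).
\end{equation}

Assume the hypotheses of (i). Condition on $\be\in A$ and $\bd\in B$, where the events may depend on $n$ and have probabilities at least a fixed $\delta$. The two vectors remain independent. By \eqref{cond} their deficits remain $o(n)$, and \eqref{good} still holds with probability tending to one. So $W_n'\Rightarrow G$ by Step 2. By \eqref{energy}, \eqref{cond}, and \eqref{stable}, the conditional mean of $|V_n'-V_n|$ is
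\[
O\Big(\Big(\sqrt{\Delta_e^{(1)}}+\sqrt{\Delta_d^{(1)}}+1\Big)\Big/\sqrt n\Big)=o(1).
\]
Since $W_n+V_n=W_n'+V_n'$, we have $W_n\Rightarrow G$ conditionally as well. As $\delta$ is arbitrary, for every $y$,
\begin{equation}\label{rect}
\sup_{A,B}\Big|\E\Big[\big(\ee^{\mathrm i\langle y,W_n\rangle}-\ee^{-|y|^2/2}\big)1_A(\be)1_B(\bd)\Big]\Big|\to0 .
\end{equation}

\emph{Step 4: proof of (i).} View a coordinate of $V_n$ as the kernel of an operator from $L^2(\nu)$ to $L^2(\mu)$. This operator is a product of two Hilbert--Schmidt operators. So the sum of its singular values is at most $2(\E|\bar\alpha|^2\,\E|\bar\beta|^2/n)^{1/2}$, which is bounded by \eqref{energy}. Keeping the first $J$ terms of the singular value decomposition therefore leaves an $L^2$ error of $O(J^{-1/2})$, uniformly in $n$. The singular functions have unit norm, so we can truncate them and round them to a finite grid.

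Thus for each $\varepsilon>0$ there are partitions of $\Omega_e$ and $\Omega_d$, with numbers of cells bounded independently of $n$, and a function $V_n^\varepsilon$ constant on products of cells, such that $\Pr(|V_n-V_n^\varepsilon|>\varepsilon)\le\varepsilon$. Apply \eqref{rect} to each product of cells, and then let $\varepsilon\to0$. We obtain
\[
\E\ee^{\mathrm i\langle y,Z\rangle}-\ee^{-|y|^2/2}\,\E\ee^{\mathrm i\langle y,V_n\rangle}\to0 .
\]
By \eqref{energy}, \eqref{Vbound}, and independence, $V_n$ is bounded in $L^2$ and
\[
\E\big[|V_n|^21_{\mathcal E_e}1_{\mathcal E_d}\big]\le(1+o(1))\Lambda^{(1)}.
\]
Along any subsequence on which $V_n\Rightarrow V$, we conclude that $Z\Rightarrow G+V$ with independent summands. Fatou's lemma gives $\E|V|^2\le\Lambda_0$.

\emph{Step 5: proof of (ii) and (iii).} Put $r_e=((1+\varepsilon_n)\kappa_e\Delta_e^{(2)})^{1/2}$. For $t>0$ let $A=\mathcal E_e\cap\{|\bar\alpha|>r_e+t\}$, and suppose $\delta=\mu(A)>0$. Apply the second bound in \eqref{energy} to $\mu'=\mu(\cdot\,|A)$. With \eqref{cond}, \eqref{stable}, and the triangle inequality in $L^2(\mu')$, this gives
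\[
r_e+t\le(\E_{\mu'}|\bar\alpha|^2)^{1/2}\le r_e+C_M\sqrt{\log(1/\delta)},
\]
where $C_M$ depends only on $M$. So $\delta\le\exp(-t^2/C_M^2)$, and $(|\bar\alpha|-r_e)_+=O_P(1)$. Now
\[
|\bar\alpha||\bar\beta|\le r_er_d+(|\bar\alpha|-r_e)_+|\bar\beta|+|\bar\alpha|(|\bar\beta|-r_d)_+ .
\]
We always have $|\bar\alpha|,|\bar\beta|\le2M\sqrt n$, so \eqref{Vbound} gives $|V_n|\le(1+o(1))\sqrt{\Lambda^{(2)}}+O_P(1)$. This proves (iii). Under the hypotheses of (ii), we have $|\bar\alpha|,|\bar\beta|=o_P(\sqrt n)$ by \eqref{energy}. The term $O_P(1)$ is then $o_P(1)$, which proves (ii). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{ate}}\label{aate}
We have $\hat\tau-\tau=n^{-1}\sum_i(e_i-p)w_i$. So the normalized error is $Z$ for the standardized versions of the scores $e_i$ and $w_i$, which are bounded. Pinsker's inequality gives $\kappa_e,\kappa_d\le2M^2$, and so $\Lambda^{(1)}\to0$. If both deficits are $o(n)$, apply Theorem~\ref{limit}(i) with $\Lambda_0=0$. Along a subsequence on which one deficit is at least a constant times $n$, the other tends to zero. Then $\TV(P,F)\to0$ by data processing, and the case of zero deficits applies.

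The same argument shows that $n^{-1}\sum_i(e_i-p)h(d_i)\to0$ in probability for any bounded $h$; along subsequences on which $\Var(h)\to0$, use the Cauchy--Schwarz inequality instead. So the sample variance in each arm is consistent. Finally,
\[
p(1-p)\Var(w)=\frac{\Var(y(1))}p+\frac{\Var(y(0))}{1-p}-\Var(y(1)-y(0)),
\]
and Neyman's interval estimates the first two terms on the right. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{sharp}}\label{asharp}
\emph{Part (i).} The bound for $X^2=|Z|^2$ follows from Theorem~\ref{limit}(ii), since the noncentral chi-squared law increases stochastically with its noncentrality. For the total variation statement, it suffices to consider a subsequence on which $Z\Rightarrow G+V$ with $|V|^2\le\Lambda_0$. Put
\[
h(z)=\E_V\exp\big(\langle V,z\rangle-|V|^2/2\big),
\]
the density of $G+V$ with respect to the law of $G$.

Under $F$ we have $Z\Rightarrow G$, and $Z$ has uniformly subgaussian tails by the inequality of \citet{Hoeffding} for sampling without replacement. So all its polynomial and exponential moments converge. Each $H_k$ in \eqref{schur} is a polynomial of degree at most $k$ in $Z$. Indeed, under $u_e\times u_d$ the vector $\bd$ is independent of $N$, and the probability of a pattern on $k$ coordinates of $\be$, given $\bd$ and $N$, is a polynomial of degree $k$ in $N$.

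In the notation of Appendix~\ref{arenyi}, we have $\theta\to0$ and $s\to0$, and $t$ is bounded. Fix $\varepsilon>0$. By \eqref{smallA} and \eqref{tails} there is a fixed degree $k_0$ such that, for large $n$,
\[
dP/dF=q_n(Z)+R_n,\qquad\|R_n\|_{L^2(F)}\le\varepsilon,
\]
where $q_n$ is a polynomial of degree at most $k_0$ that is bounded in $L^2(F)$. The Gram matrix of the monomials converges to a nonsingular matrix. So along a further subsequence, the coefficients of $q_n$ converge to those of a polynomial $q$. Testing against bounded continuous functions of $Z$ gives $\E|h(G)-q(G)|\le\varepsilon$. Hence $\limsup\E_F|dP/dF-h(Z)|\le2\varepsilon$ along that subsequence. As the argument applies within any subsequence and for any $\varepsilon$, we get $\E_F|dP/dF-h(Z)|\to0$. Finally, $\E_F\exp\langle v,Z\rangle\to\exp(|v|^2/2)$ uniformly on bounded sets of $v$. Therefore $\TV(P,\E_VF^V)\to0$.

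\emph{Parts (ii) and (iii).} Choose an integer $t=o(n)$ and numbers $p>b_e$ and $r>b_d$, bounded away from one, with $t(p-b_e)^2\to\infty$ and $t(r-b_d)^2\to\infty$. Call the first $t$ individuals the first block. Let $\mu$ be uniform on the vectors for which the count of the rarest exposure in the first block lies in $[pt,pt+\sqrt t]$. Define $\nu$ likewise with $r$. For such laws the Shannon and collision deficits coincide.

Write $D(p\|b)$ for binary relative entropy. By Stirling's formula, under $u_e$ a count $p't$ in this window has probability comparable to
\[
t^{-1/2}\exp\big\{-tD(p'\|b_e)-O\big(t^2(p'-b_e)^2/n\big)\big\}.
\]
Summing over the window gives $\Delta_e\sim tD(p\|b_e)$. Similarly $\Delta_d\sim tD(r\|b_d)$.

Let $\bar\xi$ and $\bar\zeta$ be the mean scores in the first block. Given the count of the rarest exposure, the rest of that block is a simple random sample from the other categories. So $\bar\xi$ is within $O_P(t^{-1/2})$ of a deterministic vector of squared length
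\[
x_e=\frac{(p-b_e)^2}{b_e(1-b_e)},
\]
and $tx_e\to\infty$. The same holds for $\bar\zeta$, with $x_d$ defined from $r$ and $b_d$.

Given the compositions of the two blocks, both vectors are uniformly permuted within each block. Then $\sqrt n\,Z$ is the sum of $\frac{tn}{n-t}\bar\xi\otimes\bar\zeta$ and two centered within-block statistics. The first of these has variance $O(t)=o(n)$. The composition of the second block converges to the limiting margins, so its statistic, divided by $\sqrt n$, converges to $G$ by Theorem~\ref{limit} with zero deficits. Consequently, when $t^2x_ex_d/n$ is bounded, $Z-v_n\Rightarrow G$ for deterministic $v_n$ with
\begin{equation}\label{vn}
|v_n|^2=\frac{t^2x_ex_d}{n}\sim\frac{x_e}{D(p\|b_e)}\cdot\frac{x_d}{D(r\|b_d)}\cdot\frac{\Delta_e\Delta_d}{n}.
\end{equation}
The proof of (i), applied along subsequences on which $v_n$ converges, gives $\TV(P,F^{v_n})\to0$.

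For (ii), take $p=1-b_e$ if $\lim b_e<1/2$, and $p=b_e+n^{-1/20}$ otherwise. Choose $r$ in the same way. By Appendix~\ref{aconvert}, the two ratios in \eqref{vn} are asymptotic to $\kappa_e$ and $\kappa_d$. Take $t=\lfloor(\Lambda_0n/x_ex_d)^{1/2}\rfloor$. Its order lies between $n^{1/2}$ and $n^{3/5}$, so all the requirements above hold.

For (iii), note that $\delta_e,\delta_d\to\infty$. Take $t=o(n)$ with $\max\{\delta_e,\delta_d\}=o(t)$, and define $p$ and $r$ by $tD(p\|b_e)=\delta_e$ and $tD(r\|b_d)=\delta_d$. Then $p-b_e\to0$ and $r-b_d\to0$. Both ratios in \eqref{vn} tend to $2$, and $|v_n|^2\to4c$. \hfill$\blacksquare$

\end{document}
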